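# A nondegenerate fuzzy multiplier rule at minimax levels without qualification conditions: one extra subgradient per dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghia (2012) proved a fuzzy multiplier rule with cost multiplier one, free of qualification conditions, at local minimizers of programs in Asplund spaces with lower semicontinuous cost and inequality constraints and continuous equality constraints. That rule is false at mountain passes. We prove that, for the same data and with the same weak\* tolerance, it holds at the levels produced by a linking compact family of dimension $k$, once $k$ Fréchet subgradients are added. The $k$ extra subgradients are shared among the cost and all constraints, and their number is optimal. As a consequence, under the Palais–Smale condition, a $k$-dimensional minimax point of a locally Lipschitz function on a Banach space is stationary for a convex combination of only $k+1$ approximate subgradients. In reflexive spaces these are limiting subgradients. We also obtain a Lusternik–Schnirelmann theorem without qualification conditions for programs in $\mathbb R^n$ with continuous cost and compact feasible set.

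*MSC:* 49J52, 49K27, 58E05, 90C48

*Keywords:* Fuzzy multiplier rule; Qualification condition; Mountain pass theorem; Limiting subdifferential; Covering dimension

## 1. Introduction

We study the critical point theory of the program

$$
\begin{cases}
\text{minimize }\varphi_0(x)\ \text{ subject to}\\
\varphi_i(x)\le 0,\quad i=1,\dots,m,\\
\varphi_i(x)=0,\quad i=m+1,\dots,m+r,\\
x\in\Omega .
\end{cases}\tag{1.1}
$$

Unless stated otherwise, $X$ is an Asplund space, $\Omega\subset X$ is closed, $\varphi_0,\dots,\varphi_m:X\to\mathbb R\cup\{\infty\}$ are lower semicontinuous (l.s.c.), and $\varphi_{m+1},\dots,\varphi_{m+r}:X\to\mathbb R$ are continuous. The feasible set is denoted by $S$, and $S_t:=\{x\in S\mid\varphi_0(x)\le t\}$.

Borwein, Treiman and Zhu [1] found a fuzzy multiplier rule for such data in reflexive spaces, in which the multiplier of the cost may vanish. Nghia [2] showed that this multiplier can always be taken equal to one. Given a local minimizer and a weak\* neighborhood $V^*$ of the origin, there are $\lambda_i\ge0$ and points $x_i,\widehat x$ arbitrarily close to the minimizer such that

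$$
0\in\widehat\partial\varphi_0(x_0)+\sum_{i=1}^m\lambda_i\widehat\partial\varphi_i(x_i)+\sum_{i=m+1}^{m+r}\lambda_i\big(\widehat\partial\varphi_i(x_i)\cup\widehat\partial(-\varphi_i)(x_i)\big)+\widehat N(\widehat x;\Omega)+V^*.\tag{1.2}
$$

This inclusion needs no qualification condition and contains no convex hull. Later approximate stationarity conditions, such as those in [3,4], also concern minimizers.

Minimization is the zero-dimensional case of the minimax method, and (1.2) already fails in dimension one. The function $-|x|$ has a mountain pass at the origin, while its only Fréchet subgradients are $\pm1$. Accordingly, Chang's critical point theory [5] uses the Clarke subdifferential, and the metric theory of [6] is linked to subgradients through convex subdifferentials [7]. Morse theory for constrained programs [8] relies on qualification conditions. It is natural to ask how much convexification a minimax level requires, and whether the cost multiplier can still be taken equal to one.

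We answer both questions.

* A compact feasible family of dimension at most $k$ can be deformed to a lower level, within arbitrarily thin neighborhoods of $S$, unless (1.2) holds with at most $k$ additional subgradients **in total** (Theorem 3.2 and Corollary 3.3). The case $k=0$ gives (1.2). A mountain pass costs one additional subgradient, whatever the dimension of $X$ and the number of constraints.
* The number $k$ cannot be lowered, and every distribution of the extra subgradients among the cost and the inequality constraints is forced by some problem (Example 3.4).
* For a locally Lipschitz function on a reflexive space, the conclusion $0\in\partial_Cf(\bar x)$ of the nonsmooth mountain pass theorem improves to $0\in[x_0^*,x_1^*]$, with two *limiting* subgradients $x_0^*,x_1^*$ at $\bar x$. Theorem 3.5 gives the version for every $k$ and every Banach space.
* In $\mathbb R^n$, with continuous cost and compact $S$, the Čech cohomology of $S$ bounds from below the number of points satisfying the new rule (Theorem 3.6).

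The count is suggested by results for special classes of functions. At a nondegenerate critical point of a finite minimum of smooth functions, the Morse index is at least the number of active functions minus one [9,10]. Related connectivity results for Riemannian distance functions appear in [11]. In sheaf theory, the truncated microsupport [12] grades conormal directions by cohomological degree. For smooth functionals, the dimension of a minimax family bounds the Morse index [13]. We know of no earlier bound on the number of subgradients for general Lipschitz or l.s.c. data. Our proof uses no genericity or piecewise smooth structure.

Section 2 collects the tools. Section 3 states the main theorem and derives its consequences. Section 4 proves three lemmas and deduces Theorems 3.2 and 3.6 from them.

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$, and $\iota_\Omega$ for the indicator function of $\Omega$. For a subspace $E\subset X$, put $\mathbb B_E:=\mathbb B\cap E$ and $\|x^*\|_E:=\sup_{d\in\mathbb B_E}\langle x^*,d\rangle$. The set of convex combinations of at most $q$ elements of $A$ is $\operatorname{co}_qA$.

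## 2. Preliminaries

The *Fréchet subdifferential* of $f$ at a point $x$ with $f(x)<\infty$ is

$$
\widehat\partial f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge0\Big\},
$$

and $\widehat N(x;\Omega):=\widehat\partial\iota_\Omega(x)$. We use Ekeland's variational principle and the following sum rule [14, Theorem 2.33].

**Lemma 2.1.** *Let $X$ be Asplund, $f$ be l.s.c., and $g$ be Lipschitz near a local minimizer $\bar x$ of $f+g$ with $f(\bar x)<\infty$. For every $\eta>0$ there are $x,u\in\bar x+\eta\mathbb B$ with $|f(x)-f(\bar x)|\le\eta$ and $0\in\widehat\partial f(x)+\widehat\partial g(u)+\eta\mathbb B^*$.*

For a locally Lipschitz function $f$ on an arbitrary Banach space, Ioffe's *approximate subdifferential* [15] is

$$
\partial_Af(x):=\bigcap_{E,\ \eta>0}\operatorname{cl}^{*}\bigcup_{\|u-x\|<\eta}\widehat\partial(f+\iota_{u+E})(u),
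$$

where $E$ runs over the finite-dimensional subspaces. This mapping is locally bounded, has a norm×weak\* closed graph, and is contained in the Clarke subdifferential $\partial_Cf$. Suppose that $X$ is Asplund and weakly compactly generated, for instance reflexive. Then $\partial_Af(x)$ equals the *limiting subdifferential* $\partial f(x)$, the set of weak\* limits of sequences $x_n^*\in\widehat\partial f(x_n)$ with $x_n\to x$; see [14, Theorem 3.59].

A compact metric space $Z$ has $\dim Z\le k$ if it has finite open covers of arbitrarily small mesh in which no point belongs to more than $k+1$ sets. Closed subsets of $k$-dimensional polyhedra have this property.

Cohomology is taken with coefficients in a field. We use three standard facts [16].

* The Čech cohomology $\check H^*(C)$ of a compact set $C\subset\mathbb R^n$ is the direct limit of the singular cohomology of its open neighborhoods.
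* A nonzero singular class of degree $q$ has a nonzero pullback to some compact polyhedron of dimension at most $q$.
* If $u$ vanishes on an open set $U$ and $v$ vanishes on an open set $W$, then the cup product $uv$ vanishes on $U\cup W$.

## 3. Nondegenerate conditions at minimax levels

Put $p:=m+r+1$ and $\varphi_p:=\iota_\Omega$.

**Definition 3.1.** A *multiplier system* for (1.1) consists of a *center* $y\in X$ and, for each $i=0,\dots,p$, a multiplier $\lambda_i\ge0$, a sign $s_i\in\{\pm1\}$, and $n_i\ge1$ weighted subgradients

$$
x_{ij}^*\in\widehat\partial(s_i\varphi_i)(x_{ij}),\qquad \theta_{ij}\ge0,\qquad\sum_{j=1}^{n_i}\theta_{ij}=1 .
$$

We require that $\lambda_0=\lambda_p=1$, that $s_i=1$ unless $i$ is an equality index, and that

$$
\lambda_i>0\ \Longrightarrow\ s_i\varphi_i(y)>0\qquad(i=1,\dots,m+r).\tag{3.1}
$$

The *order*, *residual* and *level* of the system are, respectively,

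$$
\sum_{i=0}^p(n_i-1),\qquad R:=\sum_{i=0}^p\lambda_i\sum_j\theta_{ij}x_{ij}^*,\qquad \ell:=\sum_j\theta_{0j}\varphi_0(x_{0j}).
$$

The system is *$\delta$-fine* if $\|x_{ij}-y\|\le\delta$ for all $i,j$, if $\varphi_i(x_{ij})\le\delta$ for the inequality indices, and if $|\varphi_i(x_{ij})|\le\delta$ for the equality indices.

A system of order zero with $-R\in V^*$ gives the inclusion (1.2). At any order, all subgradients belonging to one equality constraint have the same sign $s_i$. Condition (3.1) is a sign condition of the type studied in [17].

**Theorem 3.2.** *Let $E\subset X$ be a finite-dimensional subspace, let $\varepsilon,\delta>0$ and $a<b$, and put $T:=2(b-a)/\varepsilon$. Let $Z$ be a nonempty compact metric space with $\dim Z\le k$, let $\gamma:Z\to S_b$ be continuous, and let $Z_0\subset Z$ be a closed, possibly empty, set on which $\varphi_0\circ\gamma<a$. Put $Q:=\gamma(Z)+T\mathbb B_E$. Then at least one of the following assertions holds.*

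**(i)** *There is a $\delta$-fine multiplier system of order at most $k$ with center in $Q$, level in $[a-\varepsilon,b+\varepsilon]$, and $\|R\|_E\le\varepsilon$.*

**(ii)** *For all open sets $O\supset S_b\cap Q$ and $U\supset S_a\cap Q$, there is a homotopy $\gamma_\tau:Z\to O$, $\tau\in[0,1]$, such that*

$$
\gamma_0=\gamma,\qquad \gamma_\tau=\gamma\ \text{ on }Z_0,\qquad (\gamma_\tau-\gamma)(Z)\subset T\mathbb B_E,\qquad\gamma_1(Z)\subset U .
$$

The proof is given in Section 4. To recover (1.2), let $\gamma(Z)$ consist of a local minimizer $\bar x$, put $b=\varphi_0(\bar x)$, and take $b-a$ so small that $S_a\cap Q=\emptyset$. Then (ii) fails for $U=\emptyset$, so (i) holds with $k=0$.

We say that a closed set $A\subset X$ *links* with $(\gamma,Z_0)$ if there is an open set $O\supset S$ such that every map homotopic to $\gamma$ in $O$, relative to $Z_0$, meets $A$. For example, a sphere in $X$ links with any feasible path whose endpoints it separates.

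**Corollary 3.3.** *Let $Z$ be a compact metric space with $\dim Z\le k$, let $Z_0\subset Z$ be closed, and let $\gamma:Z\to S_b$ be continuous. Suppose that $A$ links with $(\gamma,Z_0)$ and*

$$
\sup_{Z_0}\varphi_0\circ\gamma<\alpha:=\inf_{A\cap S}\varphi_0 .
$$

*Then, for all $\varepsilon,\delta>0$ and every weak\* neighborhood $V^*$ of the origin, there is a $\delta$-fine multiplier system of order at most $k$ with $R\in V^*$ and level in $[\alpha-\varepsilon,b+\varepsilon]$.*

*Proof.* Since $\gamma$ meets $A$, we have $\alpha\le b$. Choose a finite-dimensional $E$ and $\varepsilon'\in(0,\varepsilon/2]$ such that $\|x^*\|_E\le\varepsilon'$ implies $x^*\in V^*$. Choose $a\in(\alpha-\varepsilon/2,\alpha)$ with $a>\sup_{Z_0}\varphi_0\circ\gamma$. The open set $U=X\setminus A$ contains $S_a$, so linking excludes (ii) in Theorem 3.2, applied with $\varepsilon'$. Hence (i) holds. ∎

As in [2], the residual is small in the weak\* sense. Norm versions of fuzzy rules need additional assumptions in infinite dimensions, even at minimizers [18].

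The level is defined as an average because an l.s.c. cost may jump. Let $\varphi_0(x)=0$ for $x\le0$ and $\varphi_0(x)=1-x$ for $x>0$, and join $-1$ to $1$. Every system with $|R|<1$ must use a point where $\varphi_0=0$, although $\alpha=1/2$ for $A=\{1/2\}$.

**Example 3.4 (the order is optimal).** For $q\ge1$, let $v_0,\dots,v_q$ be the unit vertices of a regular simplex in $\mathbb R^q$ centered at the origin, and put $g_q(x):=\min_j\langle v_j,x\rangle$. Let $g_0:=0$ on $\mathbb R^0$. Then $g_q<0$ off the origin, every Fréchet subgradient of $g_q$ is a vertex, and every convex combination of at most $q$ vertices has norm at least $1/q$.

Given $k=k_0+\dots+k_m\ge1$, write $x=(x^0,\dots,x^m)\in\mathbb R^k$ with $x^i\in\mathbb R^{k_i}$, and consider

$$
\text{minimize }\ g_{k_0}(x^0)+\sum_{i=1}^mt_i\quad\text{subject to}\quad g_{k_i}(x^i)-t_i\le0,\quad i=1,\dots,m .
$$

Let $Z$ be the unit ball of $\mathbb R^k$, let $Z_0$ be its boundary, and let $\gamma(x)$ be the feasible point with $t_i=g_{k_i}(x^i)$. By Brouwer's theorem, $A=\{x=0\}$ links with $(\gamma,Z_0)$, and Corollary 3.3 applies with $\alpha=b=0$.

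The $t_i$-component of any residual is $1-\lambda_i$. Its $x^i$-component is $\lambda_i$ times a convex combination of $n_i$ vertices. Thus $\|R\|<1/(2k)$ forces $\lambda_i>1/2$ and $n_i\ge k_i+1$ for every $i=0,\dots,m$.

For Lipschitz functions we can pass to the limit and obtain a condition at a single point, with a residual that is small in norm.

**Theorem 3.5.** *Let $f$ be locally Lipschitz on an arbitrary Banach space $X$. Let $Z$ be a compact metric space with $\dim Z\le k$, let $Z_0\subset Z$ be nonempty and closed, and let $\Gamma$ be the set of continuous maps $Z\to X$ that extend a given continuous map $\beta:Z_0\to X$. Suppose that*

$$
c:=\inf_{\gamma\in\Gamma}\max_Zf\circ\gamma>\max_{Z_0}f\circ\beta .
$$

*Then there are $y_n\in X$ with $f(y_n)\to c$ and $\operatorname{dist}\big(0,\operatorname{co}_{k+1}\partial_Af(y_n)\big)\to0$.*

*Assume also the Palais–Smale condition: every sequence with $f(y_n)\to c$ and $\operatorname{dist}(0,\partial_Cf(y_n))\to0$ has a convergent subsequence. Then there is $\bar x$ with*

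$$
f(\bar x)=c\quad\text{and}\quad0\in\operatorname{co}_{k+1}\partial_Af(\bar x).
$$

*In weakly compactly generated Asplund spaces, $\partial_A$ is the limiting subdifferential.*

*Proof.* The set $\Gamma$ is nonempty by the Dugundji extension theorem. Fix $0<\varepsilon<c-\max f\circ\beta$. Ekeland's principle gives $\gamma\in\Gamma$ with $b:=\max f\circ\gamma\le c+\varepsilon$ and

$$
\max f\circ\gamma'\ge b-\tfrac\varepsilon4\|\gamma'-\gamma\|_\infty\qquad(\gamma'\in\Gamma).\tag{3.2}
$$

By compactness, $f$ has a common Lipschitz constant $L$ on all balls of some fixed radius centered on $\gamma(Z)$.

Let $E$ be a finite-dimensional subspace and let $t\in(0,\varepsilon)$ be small. Using a partition of unity, choose a finite-dimensional $Y\supset E$ and a continuous $\widetilde\gamma:Z\to Y$ with $\|\widetilde\gamma-\gamma\|_\infty\le t$ and

$$
|f(\widetilde\gamma(z)+d)-f(\gamma(z)+d)|\le t/8\qquad(z\in Z,\ \|d\|\le2t/\varepsilon).
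$$

Apply Theorem 3.2 to $f|_Y$ and $\widetilde\gamma$, with no constraints, with $Y$ as the test subspace, with $\delta=t$, and with the levels $b-7t/8$ and $b+t/8$. Then $T=2t/\varepsilon$.

If (ii) held, we could take $U=\{f<b-3t/4\}$. The map $\gamma':=\gamma+\widetilde\gamma_1-\widetilde\gamma$ would belong to $\Gamma$ and satisfy $\max f\circ\gamma'\le b-5t/8$. But (3.2) gives $\max f\circ\gamma'\ge b-t/2$. So (i) holds.

After repeating points if necessary and extending the subgradients by the Hahn–Banach theorem, we have $x_j\in Y$, $x_j^*\in\widehat\partial(f+\iota_Y)(x_j)$ and convex weights $\theta_j$, for $j=0,\dots,k$, with

$$
\|x_j^*\|\le L,\qquad\Big\|\sum_j\theta_jx_j^*\Big\|_Y\le\varepsilon,\qquad\Big|\sum_j\theta_jf(x_j)-b\Big|\le\varepsilon+t .
$$

All $x_j$ lie within $2t+2t/\varepsilon$ of one point of $\gamma(Z)$.

Now let $E$ increase and $t\downarrow0$. Along a subnet, all $x_j$ converge to one point $y\in\gamma(Z)$, the weights converge, and the $x_j^*$ converge weak\*. Their limits belong to $\partial_Af(y)$, because $x_j^*\in\widehat\partial(f+\iota_{x_j+E'})(x_j)$ for every subspace $E'\subset Y$. Hence

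$$
|f(y)-c|\le2\varepsilon,\qquad\operatorname{dist}\big(0,\operatorname{co}_{k+1}\partial_Af(y)\big)\le\varepsilon .
$$

This proves the first assertion. Since $\operatorname{co}_{k+1}\partial_Af\subset\partial_Cf$, the Palais–Smale condition gives a convergent subsequence of $(y_n)$. The local boundedness and closed graph of $\partial_Af$ yield the second assertion. ∎

To see what is gained, let $X$ be reflexive and $f(x)=\min_{w\in W}g(w,x)$, where $W$ is a compact metric space and $g$ and $D_xg$ are jointly continuous. Every limiting subgradient of $f$ is the derivative $D_xg(w,x)$ for some minimizing $w$. The Clarke condition says that these derivatives average to zero under some probability measure on the minimizing parameters. Under the hypotheses of Theorem 3.5, there is a critical point at level $c$ where this measure has at most $k+1$ atoms.

We finish with a multiplicity result. For $X=\mathbb R^n$, call $\bar x\in S$ a *KKT point of order $k$* if there are $\delta_j$-fine systems of order at most $k$, with $\delta_j\to0$, whose centers tend to $\bar x$ and whose residuals tend to zero. Suppose that the data are $C^1$, $\Omega=\mathbb R^n$, and the Mangasarian–Fromovitz condition holds at $\bar x$. Then such a point is an ordinary KKT point: (3.1) removes the inactive constraints, and the qualification condition bounds the multipliers. No such condition is assumed below.

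**Theorem 3.6.** *Let $X=\mathbb R^n$, let $\varphi_0:\mathbb R^n\to\mathbb R$ be continuous, and let $S$ be compact. Suppose that $u_1,\dots,u_l\in\check H^*(S)$ have positive degrees and that $u_1\cdots u_l$ is a nonzero class of degree $k$. Then (1.1) has at least $l+1$ KKT points of order $k$.*

*If there are finitely many such points, they include $\bar x_0,\dots,\bar x_l$ with $\varphi_0(\bar x_0)<\dots<\varphi_0(\bar x_l)$, where $\bar x_0$ has order zero and $\bar x_j$ has order $\deg(u_1\cdots u_j)$ for $j\ge1$.*

## 4. Proofs of Theorems 3.2 and 3.6

We regularize each function separately, in the spirit of the decoupling method of [1]. Each Fréchet subgradient then provides an upper estimate for the regularized function. Covering dimension limits how many of these estimates must be used at the same time.

Fix a finite-dimensional subspace $E$ and a compact set $Q$ that contains a feasible point of finite cost. Give $E$ an inner product $(\cdot\mid\cdot)$ with norm $|\cdot|$, choose a bounded projection $P:X\to E$, and put

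$$
K(x):=|Px|^2+\|x-Px\|^2 .
$$

This function is convex, Lipschitz on bounded sets, and bounded below by a positive multiple of $\|x\|^2$. Moreover,

$$
K(x-d)=K(x)-2(Px\mid d)+|d|^2\qquad(d\in E).\tag{4.1}
$$

Let $f_0:=\varphi_0$ and $f_p:=\iota_\Omega$. Let $(f_\nu)_{\nu\in J}$ list the functions $\varphi_1,\dots,\varphi_m,\pm\varphi_{m+1},\dots,\pm\varphi_{m+r}$, with $J$ disjoint from $\{0,p\}$. There are $M:=m+2r+2$ functions in all. By lower semicontinuity and compactness, there are $B\ge0$ and a bounded closed neighborhood $N=\{\operatorname{dist}(\cdot,Q)\le\eta_0\}$, with $\eta_0>0$, on which every $f_\nu\ge-B$. For $\rho>0$ define

$$
F_\nu^\rho(y):=\inf_{x\in N}\{f_\nu(x)+\rho K(x-y)\},\qquad
\Phi^\rho:=F_0^\rho+F_p^\rho+\rho\sum_{\nu\in J}(F_\nu^\rho)_+^2 ,
$$

where $t_+:=\max\{t,0\}$. Put $\lambda_\nu^\rho(y):=2\rho\,(F_\nu^\rho(y))_+$ for $\nu\in J$, and $\lambda_0^\rho=\lambda_p^\rho:=1$.

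These functions are bounded and Lipschitz on bounded sets, uniformly for bounded $\rho$. Lower semicontinuity gives $F_\nu^\rho\uparrow f_\nu$ on $Q$ as $\rho\to\infty$. Consequently,

$$
\Phi^\rho\uparrow\varphi_0+\iota_S\quad\text{on }Q.\tag{4.2}
$$

The first lemma estimates the effect of moving the point and lowering $\rho$ simultaneously. Lowering $\rho$ keeps control of the level. The idea is adapted from Struwe's monotonicity method [19].

**Lemma 4.1.** *Let $b\in\mathbb R$ and $0<\delta\le1$. There is $\rho_0\ge1$ such that for every $\rho_1\ge\rho_0$ there is $C>0$ with the following property. Let $\rho\in[\rho_0,\rho_1]$ and $0<h\le\delta/4$. To each $\nu$ and each $y\in Q$ with $\Phi^\rho(y)\le b$ one can assign $x_\nu(y)\in X$ and $x_\nu^*(y)\in\widehat\partial f_\nu(x_\nu(y))$ so that the following hold.*

**(a)** *We have $\|x_\nu(y)-y\|\le\delta/2$ and $\varphi_0(x_0(y))\le\Phi^\rho(y)+h^2$. For $\nu\in J$ we have $f_\nu(x_\nu(y))\le\delta$, and $|f_\nu(x_\nu(y))|\le\delta$ if $f_\nu$ comes from an equality constraint.*

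**(b)** *Let $y\in Q$ and $d\in\mathbb B_E$, and let $y_\nu\in Q$ satisfy $\Phi^\rho(y_\nu)\le b$ and $\|y_\nu-y\|\le h^2$ for every $\nu$. Then*

$$
\Phi^{(1-h)\rho}(y+hd)\le(1-h)\Phi^\rho(y)+h\varphi_0(x_0(y_0))+h\sum_\nu\lambda_\nu^\rho(y)\langle x_\nu^*(y_\nu),d\rangle+Ch^2 .\tag{4.3}
$$

*Proof.* Let $y\in Q$ and $\Phi^\rho(y)\le b$, with $\rho\ge1$. Since $F_0^\rho\ge-B$ and the other terms of $\Phi^\rho$ are nonnegative,

$$
F_0^\rho(y)\le b,\qquad F_p^\rho(y)\le b+B,\qquad F_\nu^\rho(y)\le\big((b+B)/\rho\big)^{1/2}\quad(\nu\in J).\tag{4.4}
$$

Call $x\in N$ an *almost minimizer* if $f_\nu(x)+\rho K(x-y)\le F_\nu^\rho(y)+h^2$. By (4.4) and $f_\nu\ge-B$, almost minimizers lie within a distance $O(\rho^{-1/2})$ of $y$, uniformly in $y$, $\nu$ and $h$. Choose $\rho_0$ so large that, for $\rho\ge\rho_0$:

* this distance is smaller than $\min\{\eta_0,\delta/2\}$;
* the last bound in (4.4) is at most $\delta/4$;
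* each equality function oscillates by at most $\delta/2$ within this distance of any point of $Q$.

The third requirement can be met because these functions are continuous and $Q$ is compact.

Every almost minimizer for $\nu\in J$ now satisfies $f_\nu(x)\le\delta/2$. For an equality constraint, applying this to both signs and using the oscillation bound gives $|f_\nu(x)|\le\delta$. For $\nu=0$ we have $\varphi_0(x)\le F_0^\rho(y)+h^2\le\Phi^\rho(y)+h^2$. Thus all almost minimizers satisfy (a).

Ekeland's principle gives $x'\in N$ with $f_\nu(x')+\rho K(x'-y)\le F_\nu^\rho(y)+h^2/2$ that minimizes

$$
f_\nu+\rho K(\cdot-y)+\tfrac{h^2}2\|\cdot-x'\|
$$

over $N$. This point is interior to $N$. By (4.1), each subgradient of $K$ at $u$ acts on $E$ as $2(Pu\mid\cdot)$. Lemma 2.1, with $\eta$ sufficiently small, therefore gives an almost minimizer $x$ and $x^*\in\widehat\partial f_\nu(x)$ such that

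$$
\big|\langle x^*,d\rangle+2\rho(P(x-y)\mid d)\big|\le h^2\qquad(d\in\mathbb B_E).\tag{4.5}
$$

Put $x_\nu(y):=x$ and $x_\nu^*(y):=x^*$. By (4.5), $\|x^*\|_E$ is bounded uniformly for $\rho\le\rho_1$.

To prove (b), write $x=x_\nu(y_\nu)$ and $x^*=x_\nu^*(y_\nu)$. All error terms below are uniform for $\rho\in[\rho_0,\rho_1]$. By (4.1), (4.5) and $\|y_\nu-y\|\le h^2$,

$$
\begin{aligned}
F_\nu^{(1-h)\rho}(y+hd)&\le f_\nu(x)+(1-h)\rho K(x-y-hd)\\
&\le f_\nu(x)+(1-h)\rho K(x-y_\nu)+h\langle x^*,d\rangle+O(h^2)\\
&\le(1-h)F_\nu^\rho(y)+hf_\nu(x)+h\langle x^*,d\rangle+O(h^2).
\end{aligned}\tag{4.6}
$$

For $\nu=p$ we have $f_p(x)=0$. For $\nu\in J$ we have $f_\nu(x)\le F_\nu^\rho(y)+O(h^2)$, so the last line is at most $F_\nu^\rho(y)+h\langle x^*,d\rangle+O(h^2)$. The function $t\mapsto t_+^2$ is nondecreasing and has a Lipschitz derivative. Hence

$$
(1-h)\rho\big(F_\nu^{(1-h)\rho}(y+hd)\big)_+^2\le(1-h)\rho\big(F_\nu^\rho(y)\big)_+^2+h\lambda_\nu^\rho(y)\langle x^*,d\rangle+O(h^2).
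$$

Summing over $\nu\in J$ and adding (4.6) for $\nu=0$ and $\nu=p$ gives (4.3). ∎

The next lemma allows all functions to share the $k$ extra subgradients. Its construction is a version of the Alexander–Whitney approximation of the diagonal.

**Lemma 4.2.** *Let $Z$ be a compact metric space with $\dim Z\le k$, let $g:Z\to X$ be continuous, and let $\eta>0$. There are finitely many points $z_v\in Z$ and closed sets $A_{\nu v}\subset Z$, where $\nu$ ranges over $M$ indices, such that:*

**(a)** *$\bigcup_vA_{\nu v}=Z$ for each $\nu$;*

**(b)** *$\|g(z)-g(z_v)\|\le\eta$ for $z\in A_{\nu v}$;*

**(c)** *each $z\in Z$ belongs to $A_{\nu v}$ for at most $M+k$ pairs $(\nu,v)$.*

*Proof.* Take a finite cover by nonempty open sets $W_1,W_2,\dots$ such that $g$ oscillates by at most $\eta$ on each of them and no point lies in more than $k+1$ of them. Choose $z_v\in W_v$ and a subordinate partition of unity $(t_v)$. For each $z$, the intervals

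$$
I_v(z):=\Big[\sum_{w<v}t_w(z),\ \sum_{w\le v}t_w(z)\Big]
$$

divide $[0,1]$, and at most $k+1$ of them have positive length. Divide $[0,1]$ also into $M$ fixed intervals $\Delta_\nu$ of length $1/M$, and put

$$
A_{\nu v}:=\Big\{z\in Z\ \Big|\ \operatorname{length}\big(I_v(z)\cap\Delta_\nu\big)\ge\frac1{M(k+1)}\Big\}.
$$

These sets are closed, and $A_{\nu v}\subset W_v$ gives (b). The pigeonhole principle gives (a). For fixed $z$, the two divisions together have at most $(M-1)+k$ interior division points. So at most $M+k$ intersections have positive length, which proves (c). ∎

**Lemma 4.3.** *Let $\varepsilon,\delta>0$, $a<b$, $T:=2(b-a)/\varepsilon$, and $D\subset Q$. Suppose that no $\delta$-fine system of order at most $k$ has center in $D$, level in $[a-\varepsilon,b+\varepsilon]$, and $\|R\|_E\le\varepsilon$. Then the following holds for all sufficiently large $\rho$, with $\widehat\rho:=e^{-2T}\rho$.*

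*Let $Z$ be a compact metric space with $\dim Z\le k$, let $Z_0\subset Z$ be closed, and let $\gamma:Z\to X$ be continuous with*

$$
\gamma(Z)+T\mathbb B_E\subset D,\qquad\Phi^\rho\circ\gamma\le b\ \text{ on }Z,\qquad\Phi^\rho\circ\gamma<a\ \text{ on }Z_0 .
$$

*Then there is a homotopy $\gamma_\tau$, starting at $\gamma$ and fixed on $Z_0$, such that*

$$
(\gamma_\tau-\gamma)(Z)\subset T\mathbb B_E,\qquad\Phi^{\widehat\rho}\circ\gamma_\tau\le b+1/\rho,\qquad\Phi^{\widehat\rho}\circ\gamma_1\le a .
$$

*Proof.* We may assume $\delta\le1$. Take $\rho_0$ from Lemma 4.1 and any $\rho$ with $\widehat\rho\ge\rho_0$. Let $C$ be the constant of that lemma for $\rho_1=\rho$. Let $L$ be a Lipschitz constant on $Q$ for all $\Phi^{\rho'}$ with $\rho'\le\rho$. Choose an integer $n$ so large that $h:=T/n$ and $\sigma:=(L+\varepsilon)h$ satisfy

$$
h\le\delta/4,\quad Ch\le\varepsilon/4,\quad Lh\le1/\rho,\quad\sigma+h^2<\varepsilon/4,\quad\Phi^\rho\circ\gamma<a-\sigma\ \text{ on }Z_0 .
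$$

For $j=0,\dots,n$, put $b_j:=b-j\varepsilon h/2$ and $\rho^{(j)}:=(1-h)^j\rho$. Then $b_n=a$ and $\widehat\rho\le\rho^{(j)}\le\rho$. Starting with $g_0=\gamma$, we construct continuous maps $g_j$ such that

$$
g_j=\gamma\ \text{ on }Z_0,\qquad(g_j-\gamma)(Z)\subset jh\,\mathbb B_E,\qquad\Phi^{\rho^{(j)}}\circ g_j\le b_j .\tag{4.7}
$$

Suppose that $j<n$ and $g:=g_j$ has been found. Write $\Phi$ and $\lambda_\nu$ for the functions with parameter $\rho^{(j)}$.

*Step 1: choice of subgradients.* Apply Lemma 4.2 with $\eta=h^2$. Let $x_{\nu v}$ and $x_{\nu v}^*$ be the elements that Lemma 4.1 assigns to $\nu$ and $g(z_v)$. The sets $V_\nu(z):=\{v\mid z\in A_{\nu v}\}$ are nonempty and satisfy

$$
\sum_\nu\big(|V_\nu(z)|-1\big)\le k .\tag{4.8}
$$

For $z\in Z$ and $d\in\mathbb B_E$, define

$$
H(z,d):=\max_{v\in V_0(z)}\big[\varphi_0(x_{0v})+\langle x_{0v}^*,d\rangle\big]+\sum_{\nu\ne0}\lambda_\nu(g(z))\max_{v\in V_\nu(z)}\langle x_{\nu v}^*,d\rangle-\Phi(g(z)).
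$$

This function is convex in $d$. It is upper semicontinuous in $z$, because the sets $A_{\nu v}$ are closed and hence $V_\nu(z')\subset V_\nu(z)$ for $z'$ near $z$. By (4.3),

$$
\Phi^{\rho^{(j+1)}}(g(z)+hd)\le\Phi(g(z))+hH(z,d)+Ch^2 .\tag{4.9}
$$

*Step 2: descent directions.* The set $Z':=\{z\mid\Phi(g(z))\ge b_j-\sigma\}$ is compact and disjoint from $Z_0$. Fix $z\in Z'$ and put $y:=g(z)\in D$.

For each $\nu$, choose a probability vector $(\theta_{\nu v})_{v\in V_\nu(z)}$. These weights, the multipliers $\lambda_\nu(y)$, and the chosen subgradients define a multiplier system with center $y$. Indeed, $F_\nu^{\rho^{(j)}}(y)\le f_\nu(y)$, so $\lambda_\nu(y)>0$ implies $f_\nu(y)>0$ for $\nu\in J$. This gives (3.1). It also shows that at most one of the two signs of an equality constraint has a positive multiplier, so we may discard a sign whose multiplier is zero.

By (4.8) and Lemma 4.1(a), this system is $\delta$-fine, has order at most $k$, and has level

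$$
\ell(\theta)\le b_j+h^2\le b+\varepsilon .
$$

Our hypothesis implies that either $\|R(\theta)\|_E>\varepsilon$ or $\ell(\theta)<a-\varepsilon$. Since $\Phi(y)\ge b_j-\sigma\ge a-\sigma$, in both cases

$$
\ell(\theta)-\|R(\theta)\|_E-\Phi(y)\le-\varepsilon+\sigma+h^2 .
$$

The minimax theorem for biaffine functions on finite-dimensional compact convex sets now gives

$$
\min_{d\in\mathbb B_E}H(z,d)=\max_\theta\big[\ell(\theta)-\|R(\theta)\|_E-\Phi(y)\big]<-\tfrac34\varepsilon .
$$

Choose $d_z\in\mathbb B_E$ with $H(z,d_z)<-\frac34\varepsilon$.

*Step 3: the deformation.* The open sets

$$
\{z'\in Z\setminus Z_0\mid H(z',d_z)<-\tfrac34\varepsilon\},\qquad z\in Z',
$$

together with $Z\setminus Z'$, cover $Z$. Attach the vector $d_z$ to the set indexed by $z$, and the zero vector to $Z\setminus Z'$. A finite partition of unity combines these vectors into a continuous map $d:Z\to\mathbb B_E$ that vanishes on $Z_0$. By convexity, $H(z,d(z))<-\frac34\varepsilon$ on $Z'$.

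Put $g_{j+1}:=g+hd$. On $Z'$, inequality (4.9) gives

$$
\Phi^{\rho^{(j+1)}}\circ g_{j+1}\le b_j-\tfrac34\varepsilon h+Ch^2\le b_{j+1}.
$$

Outside $Z'$, monotonicity in $\rho$ gives

$$
\Phi^{\rho^{(j+1)}}\circ g_{j+1}\le\Phi\circ g_{j+1}\le b_j-\sigma+Lh\le b_{j+1}.
$$

This proves (4.7).

Finally, join the maps $g_0,\dots,g_n$ by straight segments. Along this homotopy $\Phi^{\widehat\rho}\le b+Lh\le b+1/\rho$, and at its end $\Phi^{\widehat\rho}\le b_n=a$. ∎

**Proof of Theorem 3.2.** Suppose that (i) fails, and apply Lemma 4.3 with $D=Q$. Its assumptions on $\gamma$ hold for every $\rho$, since $\Phi^\rho\circ\gamma\le\varphi_0\circ\gamma$ by (4.2). Again by (4.2), the compact sets

$$
\{y\in Q\mid\Phi^{\widehat\rho}(y)\le b+1/\rho\}\quad\text{and}\quad\{y\in Q\mid\Phi^{\widehat\rho}(y)\le a\}
$$

decrease to $S_b\cap Q$ and $S_a\cap Q$ as $\rho\to\infty$. For large $\rho$ they are contained in $O$ and $U$, respectively. The homotopy of Lemma 4.3 then satisfies (ii). ∎

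**Proof of Theorem 3.6.** We combine Lemma 4.3, for $E=\mathbb R^n$, with the classical cup-length argument. For a nonzero homogeneous class $w\in\check H^*(S)$, put

$$
c(w):=\inf\{t\mid w|_{S_t}\ne0\}\in\mathbb R .
$$

Let $w=uv\ne0$ have degree $q$, and write $c:=c(w)$. Let $\Sigma$ be the set of KKT points of order $q$ with cost $c$. We show that neither of the following situations can occur:

1. $\Sigma=\emptyset$, $u=w$ and $v=1$;
2. $\Sigma$ is finite, $\deg v>0$ and $c(u)\ge c$.

Assume that one of them does. Choose $\eta>0$ so small that $u$ and $v$ extend to singular classes $\widetilde u,\widetilde v$ on $O:=\{\operatorname{dist}(\cdot,S)<4\eta\}$, and the open balls of radius $4\eta$ about the points of $\Sigma$ are disjoint. Let $W$ be the union of these balls. In both situations $\widetilde v|_W=0$. Put

$$
Q:=\{\operatorname{dist}(\cdot,S)\le3\eta\},\qquad D:=\{y\in Q\mid\operatorname{dist}(y,\Sigma)\ge\eta\},
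$$

with $\operatorname{dist}(\cdot,\emptyset)=\infty$.

There is $\varepsilon>0$ such that no $\varepsilon$-fine system of order at most $q$ has center in $D$, level in $[c-2\varepsilon,c+2\varepsilon]$, and $\|R\|\le\varepsilon$. Otherwise the centers of such systems would have a cluster point in $D$ as $\varepsilon\to0$. That point would be feasible, and it would have cost $c$ by continuity of $\varphi_0$. It would therefore belong to $\Sigma\cap D=\emptyset$.

Take $a=c-t$ and $b=c+t$, where $0<t\le\varepsilon$ and $T=4t/\varepsilon\le\eta$. Since $a<c(u)$, the class $\widetilde u$ vanishes on an open set $U$ with $S_a\subset U\subset O$. Fix $\rho$ so large that Lemma 4.3 applies and $\{y\in Q\mid\Phi^{\widehat\rho}(y)\le a\}\subset U$.

The set

$$
G:=\{y\mid\operatorname{dist}(y,S)<\eta,\ \Phi^\rho(y)<b\}
$$

is an open neighborhood of $S_{c+t/2}$, so $\widetilde u\widetilde v|_G\ne0$. Hence there are a compact polyhedron $Z$ of dimension at most $q$ and a continuous $\gamma:Z\to G$ with $\gamma^*(\widetilde u\widetilde v)\ne0$.

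Let $Z_1:=\{z\mid\operatorname{dist}(\gamma(z),\Sigma)\ge2\eta\}$. Then $\gamma(Z_1)+T\mathbb B\subset D$. Lemma 4.3, applied to $\gamma|_{Z_1}$ with $Z_0=\emptyset$, gives a continuous $\zeta:Z_1\to T\mathbb B$ with $(\gamma+\zeta)(Z_1)\subset U$. Extend $\zeta$ to a continuous map $Z\to T\mathbb B$.

The map $\gamma+\zeta$ is homotopic to $\gamma$ in $O$ and takes its values in $U\cup W$. Since $\widetilde u\widetilde v$ vanishes on $U\cup W$, we get $\gamma^*(\widetilde u\widetilde v)=0$. This contradiction excludes both situations.

Now put $w_0:=1$ and $w_j:=u_1\cdots u_j$. As the first situation is impossible, each level $c(w_j)$ contains a KKT point of order $\deg w_j\le k$. Suppose that there are only finitely many KKT points of order $k$. As the second situation is impossible for $u=w_{j-1}$ and $v=u_j$, we have $c(w_0)<\dots<c(w_l)$. This completes the proof. ∎
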